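# Non-Parametric Path Coefficients in Smooth Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wright's method writes an association as a sum, over paths, of products of coefficients that can be computed from data. Its counterfactual generalizations keep the sum, but their terms are generally not identifiable once a mediator has two routes to the outcome. We recover both the products and their identifiability in *smooth* models, whose variables are real scalars with positive, regular conditional densities and whose mechanisms have bounded continuous derivatives. The noise may have any dimension and enter non-monotonically. Without unobserved confounding, we obtain exact, identifiable decompositions of the total effect over causal paths and of the covariance over all open paths. In that setting, if the causal paths share their first edge, our causal decomposition is the only identifiable one given by a Lipschitz unit-level rule that is exact on additive responses. With arbitrary unobserved confounding, we give a necessary and sufficient graphical condition for identifying any linear combination of the causal path terms, from experiments or from observations.

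## 1 INTRODUCTION

Path analysis asks how much of the relation between a treatment $X$ and an outcome $Y$ is carried by each path connecting them. Consider a dose $X$ that changes a biomarker $Z$, which affects recovery $Y$ both directly and through a second biomarker $W$. The causal paths are $g_1: X\to Z\to W\to Y$ and $g_2: X\to Z\to Y$. In a linear model with independent errors and $\mathrm{Var}(X)=1$, Wright's rule [Wright, 1934] gives

$$\mathrm{Cov}(X,Y)=\underbrace{\alpha_{XZ}\alpha_{ZW}\alpha_{WY}}_{g_1}+\underbrace{\alpha_{XZ}\alpha_{ZY}}_{g_2}. \tag{1}$$

The terms add up, each describes a mechanism operating in individuals, and each is a product of quantities available from data.

Outside linear models, it has been hard to keep these properties together. Path-specific effects [Pearl, 2001] describe individual mechanisms in any structural causal model (SCM). Zhang and Bareinboim [2018] made them add up to the covariance, spurious paths included, and proved identifiability in one four-variable diagram. Plečko and Bareinboim [2023] gave sufficient conditions for identifying spurious effects source by source. In our example, however, $Z$ is a *recanting witness*, and neither path-specific effect is identifiable, even from experiments [Avin *et al.*, 2005; Shpitser, 2013].

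One response is to replace mediators by random draws. This can report mediation that occurs in no individual [Miles, 2023]. Recanting twins satisfy path-specific null criteria, but leave a remainder that belongs to no path [Díaz, 2024; Vo *et al.*, 2026]. Another response is to settle for bounds [Levis and Bonvini, 2026].

Three questions thus arise. (1) Can effects defined on individuals be both additive and identifiable on every path? (2) If so, is the choice of effects arbitrary? (3) Which of them remain identifiable under unobserved confounding?

We answer these questions for smooth models, which have scalar variables, bounded derivatives and positive densities (Def. 1). In the example, Eq. 1 is replaced by

$$\frac{d}{dx}E[Y_x]=\underbrace{E[\beta_{XZ}\beta_{ZW}\beta_{WY}\mid x]}_{g_1}+\underbrace{E[\beta_{XZ}\beta_{ZY}\mid x]}_{g_2}, \tag{2}$$

where each $\beta$ is the slope of an observable conditional quantile. Each term is exactly the derivative of Pearl's path-specific effect at a zero change of dose. It is identifiable although the effect of a finite change is not. Specifically, our contributions are:

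1. A product rule for Markovian smooth models (Thm. 1). It gives identifiable decompositions, without remainder, of the total effect (Thm. 2) and, relative to a topological order, of the covariance (Thm. 4).
2. A uniqueness theorem for Markovian diagrams whose causal paths share their first edge. Among Lipschitz unit-level rules that are exact on additive responses, identifiability forces our causal decomposition (Thm. 3).
3. A complete graphical criterion for identifying any linear combination of the causal path terms in semi-Markovian smooth models (Thm. 5).

Several ingredients are known. Multiplying derivatives along paths goes back at least to Stolzenberg [1980], for specified functional forms. Integrating derivatives is the method of Aumann and Shapley [1974] and of integrated gradients [Sundararajan *et al.*, 2017], which Michiels *et al.* [2026] apply to causal graphs with additive noise. Chesher [2003] identifies derivatives in recursive systems under monotonicity. The single-edge case of our product rule, without monotonicity, is due to Hoderlein and Mammen [2007], and Kasy [2022] studies its failure for vector outcomes.

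## 2 PRELIMINARIES

A causal diagram $G$ is an acyclic graph with directed and bidirected edges. Its nodes are real variables $V_1,\dots,V_n$ in topological order, which we also call by their indices. An SCM for $G$ sets $V_j=f_j(pa_j,L,U_j)$. The private noises $U_j$ and the components of the latent vector $L$ are mutually independent, with values in arbitrary spaces. Two mechanisms may use the same component of $L$ only if their nodes are joined by a bidirected edge. A mechanism may ignore some of its arguments. The model is *Markovian* if there is no $L$ and no bidirected edge. A *unit* is a value of all exogenous variables, and $Y_x$ is the response of $Y$ to $do(X=x)$.

The set of directed (causal) paths from $X$ to $Y$ is $\Pi$. Whenever we decompose a causal effect, we assume $\Pi\neq\emptyset$ and fix doses $x_0<x_1$. We write $\partial_i$ for the derivative in $v_i$.

**Definition 1 (Smooth SCM).** An SCM is smooth if the following hold for every $j$.

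- **(S1)** $f_j$ is continuously differentiable in $pa_j$, its partial derivatives are bounded by a constant $\kappa$, and $E[f_j(0,L,U_j)^2]<\infty$.
- **(S2)** $F_j(t\mid pa_j,l)=P(f_j(pa_j,l,U_j)\le t)$ is continuously differentiable in $(t,pa_j)$, and the density $p_j=\partial_tF_j$ is positive and bounded by a constant.

We assume neither additive noise nor rank preservation. Units with the same observed values may respond to a parent in opposite directions.

A quantity is *identifiable* if it agrees in any two smooth models for $G$ with the same observational distribution. It is *experimentally identifiable* if it agrees in any two with the same distributions $P(v\mid do(v_S))$ for all sets $S$, including $S=\emptyset$, and all values $v_S$.

## 3 A NON-PARAMETRIC PRODUCT RULE

This section relates what a path transmits in an individual to quantities visible in data. All proofs are in Appendix 1.

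**Definition 2 (Path Derivative).** For a directed path $g$, let $b_g=\prod_{(i\to j)\in g}\partial_if_j$, evaluated at the unit's noise and at the values its variables take. Under an intervention, it is evaluated at the post-intervention values. A path without edges has $b_g=1$.

**Definition 3 (Path Coefficient).** In a Markovian smooth model, let

$$\beta_{ij}(v)=-\frac{\partial_iF_j(v_j\mid pa_j)}{p_j(v_j\mid pa_j)},\qquad \beta_g=\prod_{(i\to j)\in g}\beta_{ij}.$$

The function $\beta_{ij}$ is determined by the observational distribution. It is the slope in $v_i$ of the conditional quantile of $V_j$ that passes through $v_j$. In a linear model it is Wright's coefficient.

**Theorem 1 (Product Rule).** *In a Markovian smooth model, every directed path $g$ satisfies*

$$E[b_g\mid V]=\beta_g(V)\quad\text{almost surely.}$$

*The same holds under any intervention that sets no node of $g$ other than its first.*

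Informally, when a parent moves, $F_j(t\mid pa_j)$ changes by the net flow of units across the level $t$. On the real line, this flow determines the mean velocity of the units at $t$. Independent noises then allow these means to be multiplied along a path.

## 4 DECOMPOSING CAUSAL RELATIONS

We first let every causal path carry its own dose, as in the path-specific responses of Pearl [2001] and Zhang and Bareinboim [2018].

**Definition 4 (Path Response).** Fix a unit and doses $\mathbf x=(x_g)_{g\in\Pi}$. For a directed path $r$ from $j$ to $Y$, define recursively $V^r=x_r$ if $j=X$, and

$$V^r=f_j\big((V^{i\to r})_{i\in pa(j)},L,U_j\big)$$

otherwise, where $i\to r$ is $r$ extended backwards to $i$. The path response $H(\mathbf x)$ is $V^r$ for the one-node path $r=(Y)$.

For $\pi\subseteq\Pi$, let $H_\pi(x',x)$ be the response with dose $x'$ on $\pi$ and $x$ on the other paths. Then $H_\pi(x,x)=Y_x$, and $H_\pi(x',x)-Y_x$ is the unit's $\pi$-specific effect.

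**Definition 5 (Marginal Path Effect).** The marginal effect of $g\in\Pi$ at dose $x$, and its accumulated effect, are

$$\theta_g(x)=E[b_g\mid do(x)],\qquad \Theta_g=\int_{x_0}^{x_1}\theta_g(x)\,dx.$$

The next two properties hold in every smooth model, confounded or not.

**Property 1.** *For $\pi\subseteq\Pi$, we have $\sum_{g\in\pi}\theta_g(x)=\partial_{x'}E[H_\pi(x',x)]\big|_{x'=x}$.*

**Property 2.** *Suppose that almost every unit satisfies $H_\pi(x',x)\ge Y_x$ for all $x_0\le x\le x'\le x_1$. Then $\sum_{g\in\pi}\Theta_g\ge0$. The same holds with $\le$ or $=$ in both places.*

Prop. 2 gives the sharp null and monotonicity criteria of Miles [2023], stated for an interval of doses, for every set of paths.

**Theorem 2.** *In a smooth model, $E[Y_{x_1}]-E[Y_{x_0}]=\sum_{g\in\Pi}\Theta_g$. If the model is Markovian, every term is identifiable through*

$$\theta_g(x)=\int\beta_g(v)\prod_{j\ne X}p_j(v_j\mid pa_j)\,dv_{-X},\qquad v_X=x. \tag{3}$$

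A binary treatment has no derivative, but its children can still be moved continuously. Order the children of $X$ and switch their input from $x_0$ to $x_1$ one at a time. At the stage of child $Z$, its value changes from $Z^0$ to $Z^1$. For a path $g$ consisting of $X\to Z$ followed by $r$, put

$$\Delta_g=\int_{Z^0}^{Z^1}b_r\big|_{do(Z=z)}\,dz,$$

with the other children receiving their inputs of that stage.

**Corollary 1.** *Consider a Markovian model with $X\in\{x_0,x_1\}$ and $0<P(x_1\mid pa_X)<1$. Suppose all other mechanisms satisfy (S1) and (S2) in their arguments other than $x$. Then $\sum_g\Delta_g=Y_{x_1}-Y_{x_0}$, and each $E[\Delta_g]$ is identified by*

$$E\int\big[F_Z(z\mid x_0,Pa')-F_Z(z\mid x_1,Pa')\big]\,E[\beta_r\mid V_{<Z},Z=z]\,dz. \tag{4}$$

*Here $Pa'$ denotes the other parents of $Z$, and the expectations use the observational kernels with the treatment inputs of that stage.*

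Returning to continuous treatments, we ask whether another way of dividing the path response would also be identifiable.

**Definition 6 (Attribution Rule).** A rule for $g\in\Pi$ is a map $\varphi:C^1([x_0,x_1]^\Pi)\to\mathbb R$ with two properties.

- **(R1)** If $H(\mathbf x)=\sum_hH_h(x_h)$, then $\varphi(H)=H_g(x_1)-H_g(x_0)$.
- **(R2)** $|\varphi(H)-\varphi(H')|\le\lambda\sup|\nabla H-\nabla H'|$ for some constant $\lambda$.

Its estimand is the population mean $E[\varphi(H)]$.

Switching paths one at a time in any order, as Zhang and Bareinboim do, gives such a rule. So does any average over orders, including the Shapley value. Rules need not be linear. Let $G^+$ be $G$ with a new treatment $X^+$ whose only edge is $X^+\to X$. It represents a dose that is assigned and then imperfectly received, and its causal paths correspond one-to-one to those of $G$.

**Theorem 3 (Uniqueness).** *Let $G$ have no bidirected edges, and let $\varphi$ be a rule for $g$.*

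*(a) If all causal paths begin with the same edge, then $E[\varphi(H)]$ is identifiable if and only if it equals $\Theta_g$ in every smooth model.*

*(b) For any such $G$, with or without a common first edge, if $E[\varphi(H)]$ is identifiable in $G^+$, then it equals $\Theta_g$ in every smooth model for $G$.*

The hypothesis in (a) cannot be dropped. In the diagram $X\to W\to Y$, $X\to Y$, the natural direct effect is another identifiable rule.

## 5 DECOMPOSING THE COVARIANCE

We now include spurious paths, for Markovian smooth models. A *trek* $\tau=(g_l,g_r)$ with top $i$ is a pair of directed paths from $i$ to $X$ and from $i$ to $Y$, either of which may have no edges. Deleting everything before the last common node leaves an open path between $X$ and $Y$, that is, a path without colliders. Let $\mathcal T(\ell)$ be the set of treks that reduce to the open path $\ell$.

We take this grouping, and the device of resampling the noise at the top, from Zhang and Bareinboim [2018]. We depart from them by moving the top continuously between its two values.

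**Definition 7 (Trek Covariance).** For a trek with top $i$, let $V_i'=f_i(Pa_i,U_i')$, where $U_i'$ is an independent copy of $U_i$. Take a left and a right unit that share $U_1,\dots,U_i,U_i'$ and have independent later noises. Define

$$\mathrm{Cov}_\tau=\frac12E\left[\int_{V_i'}^{V_i}b^{\rm left}_{g_l}\big|_{do(V_i=s)}ds\;\int_{V_i'}^{V_i}b^{\rm right}_{g_r}\big|_{do(V_i=t)}dt\right],$$

and let $\mathrm{Cov}_\ell=\sum_{\tau\in\mathcal T(\ell)}\mathrm{Cov}_\tau$.

**Theorem 4 (Non-Parametric Wright Rule).** *In a Markovian smooth model with a fixed topological order,*

$$\mathrm{Cov}(X,Y)=\sum_{\ell\text{ open}}\mathrm{Cov}_\ell .$$

*Every term is identifiable through*

$$\mathrm{Cov}_\tau=E\iint K_i(s,t)\,E[\beta_{g_l}\mid V_{<i},V_i=s]\;E[\beta_{g_r}\mid V_{<i},V_i=t]\,ds\,dt, \tag{5}$$

*where $K_i(s,t)=F_i(\min(s,t)\mid Pa_i)-F_i(s\mid Pa_i)F_i(t\mid Pa_i)\ge0$. If the model is linear, $\mathrm{Cov}_\ell$ is the variance of the top of $\ell$ times the product of the coefficients along $\ell$.*

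The weight $K_i$ is the covariance kernel of Hoeffding [1940].

**Property 3.** *If $b_{g_l}$ and $b_{g_r}$ each have a constant weak sign almost surely, then $\mathrm{Cov}_\tau$ has the product of those signs. If either directed leg of $\ell$ has path derivative zero almost surely, then $\mathrm{Cov}_\ell=0$.*

Thm. 4 needs no baseline dose and no order over paths. Its terms can depend on the topological order. Averaging over all topological orders removes this choice and preserves the stated properties.

## 6 IDENTIFYING PATH EFFECTS UNDER CONFOUNDING

We now allow arbitrary bidirected edges. For weights $c\in\mathbb R^\Pi$, write $\theta_c=\sum_gc_g\theta_g$ and $\Theta_c=\sum_gc_g\Theta_g$. These include single paths, groups of paths, and contrasts between them.

Let $A$ consist of $Y$ and the nodes with a directed path to $Y$ that avoids $X$, so that $X\notin A$. A *district* is a connected component of the bidirected graph induced on $A$. Let $ch(i)$ be the set of children of $i$ in $A$.

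**Definition 8 (Confounded Pair).** Distinct nodes $j,k\in ch(i)$ are *tied at $i$* if they lie in the same district, or if $i\in A$ has a child in its own district. Two causal paths form a *confounded pair* if they coincide up to a node $i$, leave it through children tied at $i$, and coincide from their next common node onwards.

**Definition 9 (Hedge).** A hedge is a district $D$ together with a node set $C\supsetneq D$ such that the bidirected graph induced on $C$ is connected and every node of $C\setminus D$ has a child in $C$.

Absence of a hedge is the known criterion for identifying $P(y\mid do(x))$ in unrestricted models [Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006].

**Theorem 5 (Complete Criterion).** *Let $G$ be any causal diagram, let $c\ne0$, and let $x$ be any dose. Over smooth models:*

*(a) $\theta_c(x)$ is experimentally identifiable if and only if $c_g=c_{g'}$ for every confounded pair $g,g'$.*

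*(b) $\theta_c(x)$ is identifiable if and only if the same condition holds and there is no hedge.*

*Both statements also hold for $\Theta_c$.*

**Corollary 2.** *Over smooth models, the marginal effect of a single path $g$ is identifiable if and only if there is no hedge and, for every edge $i\to j$ of $g$, no child of $i$ is tied to $j$ at $i$.*

The recanting criteria forbid separating two causal paths that enter the same district from $X$ [Shpitser, 2013]. For marginal effects, the obstruction lies instead at the node where the paths part. It also ends once all routes from the tied children have merged, so that later forks can be resolved again. Appendix 2 illustrates this, and shows that Thm. 2 does not extend to vector-valued mediators.

## 7 CONCLUSIONS

In Markovian smooth models, Wright's products of coefficients survive the loss of linearity. They give identifiable decompositions of the total effect and of the covariance (Thms. 1, 2 and 4), and the causal decomposition is unique in the sense of Thm. 3. Under unobserved confounding, Thm. 5 determines exactly which combinations of causal paths remain identifiable. We have not treated discrete mediators, spurious paths through unobserved confounders, or estimation from finite samples.

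# Supplemental Material

## 1 PROOFS

Write $J_{ij}=-\partial_iF_j$. The first lemma is the identity of Hoderlein and Mammen [2007], proved here under our assumptions.

**Lemma 1.** *For fixed $pa_j$ and $l$, and bounded measurable $\phi$,*

$$E[\phi(f_j)\,\partial_if_j]=\int\phi(t)J_{ij}(t\mid pa_j,l)\,dt.$$

*Moreover, $|J_{ij}|\le\kappa p_j$.*

*Proof.* Let $\phi$ be continuous with compact support. Then $E\int_{f_j}^\infty\phi(t)\,dt=\int\phi F_j\,dt$. By (S1) and (S2) we may differentiate both sides in $v_i$, which gives the identity for such $\phi$. Hence the finite signed measure $E[\partial_if_j;\,f_j\in dt]$ has density $J_{ij}$, and the identity extends to bounded $\phi$. This measure is dominated by $\kappa p_j\,dt$. The bound therefore holds almost everywhere, and everywhere by continuity. □

*Proof of Theorem 1.* We prove a more general formula, allowing latents. Let $S$ be a node set in which each input of each mechanism receives either a constant or the value of the corresponding parent in $S$. Suppose $S$ contains the set $g^\circ$ of non-initial nodes of $g$. We claim that, for bounded measurable $\phi$,

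$$E[\phi(V_S)\,b_g]=E_L\int\phi(v_S)\prod_{(i\to j)\in g}J_{ij}\prod_{m\in S\setminus g^\circ}p_m\;dv_S. \tag{6}$$

Condition on $L$ and integrate out the private noises in reverse topological order. When $U_j$ is reached, it occurs only through $V_j$ and, if $j\in g^\circ$, through the single factor $\partial_if_j$. Its integral produces $J_{ij}\,dv_j$ by Lem. 1 if $j\in g^\circ$, and $p_j\,dv_j$ otherwise. This proves Eq. 6. Without latents, its right side is $E[\phi(V_S)\beta_g]$. Take $S$ to be the set of nodes not intervened on. □

Taking $S=A$ and $\phi=1$ under $do(x)$ gives, in every smooth model,

$$\theta_g(x)=E_L\int\prod_{(i\to j)\in g}J_{ij}\prod_{m\in A\setminus g^\circ}p_m\;dv_A. \tag{7}$$

*Proof of Properties 1–2 and Theorem 2.* The dose $x_g$ enters the recursion of Def. 4 only along $g$. By the chain rule, $\partial H/\partial x_g$ at $(x,\dots,x)$ is $b_g$ under $do(x)$. The derivatives of $H$ are bounded, so differentiation commutes with expectation. This proves Prop. 1.

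Under the hypothesis of Prop. 2, the right derivative in Prop. 1 has the stated sign for $x\in[x_0,x_1)$, and so does its integral. Taking $\pi=\Pi$ in Prop. 1 and integrating gives the sum in Thm. 2. Eq. 3 follows from Thm. 1. The joint density is positive and continuous, so it determines every $F_j$. □

*Proof of Corollary 1.* By the chain rule, the terms $\Delta_g$ with first edge $X\to Z$ sum to the change in $Y$ at the stage of $Z$. These changes telescope. Next, write

$$\Delta_g=\int\big(1\{Z^0\le z\}-1\{Z^1\le z\}\big)\,b_r\big|_{do(Z=z)}\,dz.$$

Given the noises preceding $Z$, the first factor depends only on $U_Z$ and the second only on later noises. Their conditional means are the two factors in Eq. 4, the second by Eq. 6. Positivity and continuity determine the kernels at both treatment values. □

*Proof of Theorem 3.* The rule $\varphi^*(H)=\int_{x_0}^{x_1}(\partial H/\partial x_g)(t,\dots,t)\,dt$ has estimand $\Theta_g$, which is identifiable by Thm. 2. This gives the "if" part of (a).

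Conversely, let all causal paths begin with $X\to Z$, and let $\varphi$ have an identifiable estimand. The map $\varphi-\varphi^*$ satisfies (R2) and vanishes on additive functions. The quantity

$$d(M)=E[(\varphi-\varphi^*)(H)]$$

is identifiable. We show that $d(M)=0$, even if the mechanism of $Z$ in $M$ satisfies only (S1).

The other parents of $Z$ are not descendants of $X$, and we suppress them from the notation. For each unit,

$$H(\mathbf x)=\Psi\big((z(x_h))_{h\in\Pi}\big),$$

where $z(x)$ is the response of $Z$ to $x$. The function $\Psi$ has a bounded continuous gradient and does not involve the mechanism of $Z$.

*Step 1: smoothing.* Add $\eta\zeta$ to $f_Z$, where $\zeta$ is independent and standard logistic. The resulting model is smooth. As $\eta\to0$, the gradient of $H$ converges uniformly on the cube for each unit, and it stays bounded. By (R2) and dominated convergence, $d$ converges to $d(M)$. It therefore suffices to treat a smoothed model, which we again call $M$. The logistic log-density is 1-Lipschitz, so

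$$p_Z(z\mid x)\le\rho\,p_Z(z\mid x_0)\quad\text{for }x\in[x_0,x_1],\qquad\rho=e^{\kappa(x_1-x_0)/\eta}. \tag{8}$$

*Step 2: few units respond.* For $0<\varepsilon\le1/2$, let $M_\varepsilon$ add an independent coin to $U_Z$. With probability $\varepsilon$, node $Z$ uses its mechanism from $M$. Otherwise it uses that mechanism with $x$ replaced by $x_0$, in which case $H$ is constant. Hence $d(M_\varepsilon)=\varepsilon\,d(M)$. The conditional distribution function of $Z$ is

$$F_\varepsilon(z\mid x)=(1-\varepsilon)F_Z(z\mid x_0)+\varepsilon F_Z(z\mid x).$$

*Step 3: all units respond slightly.* Let $M'_\varepsilon$ instead generate $Z$ as $z(x)=F_\varepsilon^{-1}(\alpha\mid x)$, with $\alpha$ uniform on $(0,1)$. The implicit function theorem and the bound in Lem. 1 show that this model is smooth. It has the same distribution as $M_\varepsilon$, so $d(M'_\varepsilon)=\varepsilon\,d(M)$.

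By Lem. 1 and Eq. 8, $|z'(x)|\le2\kappa\rho\varepsilon$ on $[x_0,x_1]$. The value $z_0=z(x_0)$ does not depend on $\varepsilon$. Consider the additive function

$$\tilde H(\mathbf x)=\sum_h\partial_h\Psi(z_0,\dots,z_0)\,z(x_h).$$

Then $\sup|\nabla H-\nabla\tilde H|\le2\kappa\rho\varepsilon\,\omega_\varepsilon$. Here $\omega_\varepsilon$ is the oscillation of $\nabla\Psi$ on the cube of half-width $2\kappa\rho\varepsilon(x_1-x_0)$ around $(z_0,\dots,z_0)$. It is bounded, and it tends to zero for each unit. By (R2) and dominated convergence, $d(M'_\varepsilon)=o(\varepsilon)$. Therefore $d(M)=0$, which proves (a).

For (b), extend a smooth model for $G$ to $G^+$ by taking $X^+$ logistic and setting $X=X^+$. This mechanism satisfies (S1), and $H$ is unchanged. Apply the preceding argument with $Z=X$. □

*Proof of Theorem 4 and Property 3.* By (S1), all variables have finite second moments. Let $\mu_i^X(s)=E[X_{do(V_i=s)}\mid U_{<i}]$, and define $\mu_i^Y$ likewise. Then $E[X\mid U_{\le i}]=\mu_i^X(V_i)$. Martingale differences are orthogonal, so

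$$\mathrm{Cov}(X,Y)=\sum_i\tfrac12E\Big[\big(\mu_i^X(V_i)-\mu_i^X(V_i')\big)\big(\mu_i^Y(V_i)-\mu_i^Y(V_i')\big)\Big].$$

By the chain rule and Eq. 6, the derivative of $\mu_i^X$ at $s$ is the sum of $E[\beta_g\mid V_{<i},V_i=s]$ over directed paths $g$ from $i$ to $X$. The same holds for $Y$. Given $U_{\le i}$ and $U_i'$, the two integrals in Def. 7 are independent, with means

$$\int\big(1\{V_i'\le s\}-1\{V_i\le s\}\big)\,E[\beta_g\mid V_{<i},V_i=s]\,ds,\qquad g=g_l,g_r.$$

So the $i$-th summand above is the sum of $\mathrm{Cov}_\tau$ over treks with top $i$. Grouping treks by open path proves the decomposition.

Given $U_{<i}$, the product of the indicator differences at $s$ and $t$ has mean $2K_i(s,t)$. This proves Eq. 5. Fubini's theorem applies because the $\beta_g$ are bounded and $E(V_i-V_i')^2<\infty$.

In a linear model, $\mathrm{Cov}_\tau$ is the error variance at $i$ times the coefficients on both legs. The treks in $\mathcal T(\ell)$ arise by attaching to the top of $\ell$ any two directed paths into it from a common source. The contributions of these attachments sum to the variance of that top.

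Finally, if $b_g\ge0$ almost surely, Thm. 1 gives $\beta_g\ge0$ almost everywhere, and hence everywhere by continuity. The same holds for $\le$ and $=$. Prop. 3 follows from Eq. 5, because the coefficient of each leg of $\ell$ is a factor in every trek of $\mathcal T(\ell)$. □

### 1.1 Sufficiency in Theorem 5

Partition $ch(i)$ into *blocks*. There is a single block if $i\in A$ has a child in its own district. Otherwise the blocks are the nonempty intersections of $ch(i)$ with districts. Distinct children are tied exactly when they share a block. For a block $T$, let $w(T)$ be the first node that lies on every directed path from $T$ to $Y$. In particular, $w(\{j\})=j$.

**Lemma 2.** *Suppose $c$ agrees on confounded pairs. Fix a directed path from $X$ to $i$, a block $T$ at $i$, and a directed path from $w=w(T)$ to $Y$. Then $c$ has the same value on all causal paths obtained by joining these through a directed path from $T$ to $w$.*

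*Proof.* We may assume $|T|\ge2$. Call two paths from $T$ to $w$ *linked* if they start at distinct nodes and coincide from their first common node. Linked paths give a confounded pair, so they have the same value.

There is a linked pair that meets only at $w$. If $w\in T$, take the one-node path and any path from another node of $T$. If $w\notin T$, no single node other than $w$ meets all paths from $T$ to $w$, and Menger's theorem supplies the pair. Let $c^*$ be its value.

Let $r=(r_0,\dots,r_k)$ be any path from $T$ to $w$. We prove by downward induction on $a$ that there is a linked pair $(\gamma_1,\gamma_2)$ of value $c^*$, with no common node before $r_a$ in the topological order, such that $\gamma_1$ ends with $(r_a,\dots,r_k)$. The pair above settles $a=k$.

Given such a pair for $a\ge1$, modify it as follows.

- If none of $r_0,\dots,r_{a-1}$ lies on the pair, replace $\gamma_1$ by $r$.
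- Otherwise let $r_b$ be the last of them that does. It lies on exactly one member. Keep that member up to $r_b$, and continue it along $r$.

The new path ends with $(r_{a-1},\dots,r_k)$. Before $r_a$ it avoids the retained member, and from $r_a$ onwards it equals the old $\gamma_1$. It is therefore linked to the retained member, whether that is $\gamma_1$ or $\gamma_2$, and so it has value $c^*$. Naming the new path $\gamma_1$ completes the induction step.

At $a=0$ there are two cases. If $\gamma_2$ starts at $r_0$, then $\gamma_2=r$. Otherwise $r$ is linked to $\gamma_2$. In both cases $r$ has value $c^*$. □

Parse a causal path as follows. Put $w_0=X$. Given $w_{a-1}\ne Y$, let $T_a$ be the block containing its successor on the path, and put $w_a=w(T_a)$. A *bundle* is the set of paths with a given parse. It consists of all concatenations of segments that leave $w_{a-1}$ through $T_a$ and end at $w_a$. If $c$ agrees on confounded pairs, Lem. 2 applied to one segment at a time shows that $c$ is constant on bundles.

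For a node set $S$, let $Q_S(v)=E_L\prod_{j\in S}p_j(v_j\mid pa_j,L)$. This is the positive continuous density of $V_S$ when all other nodes are set by intervention.

**Lemma 3.** *For each bundle $\mathcal B$, the sum $\sum_{g\in\mathcal B}\theta_g(x)$ is determined by the functions $Q_D$ of the districts $D$.*

*Proof.* If an intermediate $w_a$ has a child in its own district, then $T_{a+1}=ch(w_a)$. Delete this $w_a$ from the parse and merge the adjacent segments. After all such deletions, we have nodes $X=w_0,w_1,\dots,w_e=Y$ with these properties:

1. No $w_a$ with $a\ge1$ has a child in its own district.
2. $T_a$ is the intersection of $ch(w_{a-1})$ with one district.
3. Every directed path from $T_a$ to $Y$ passes through $w_a$.
4. $\mathcal B$ consists of all concatenations of segments from $w_{a-1}$ through $T_a$ to $w_a$.

We split these nodes, as in Richardson and Robins [2013]. For $0\le a<e$, replace the input from $w_a$ by a constant $z_a'$ for the children in $T_{a+1}$, and by a constant $z_a$ for its other children. Set $z_0=x$. For $a\geq1$, let $N_a$ be the value produced by the mechanism of $w_a$ in this system.

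Distinct districts use independent latents. By properties 1 and 2, each $w_a$ takes a single value within the factors of any one district. The density of $V_A$ in this system is therefore $\prod_DQ_D$, with the constants substituted. So the $Q_D$ determine the law of $N=(N_1,\dots,N_e)$ for all $z$ and $z'$.

Among the primed constants, $N_a$ depends only on $z'_{a-1}$. Earlier ones are intercepted by property 3, and later ones enter after $w_a$. Let $\phi_a$ be continuous with compact support, and let $\Gamma_a$ be an antiderivative. By bounded convergence,

$$\frac{\partial^e}{\partial z_0'\cdots\partial z'_{e-1}}E\prod_a\Gamma_a(N_a)=E\prod_a\phi_a(N_a)\frac{\partial N_a}{\partial z'_{a-1}}.$$

Only first derivatives of mechanisms occur, because each factor has its own parameter. By the chain rule and property 4, $\prod_a\partial N_a/\partial z'_{a-1}=\sum_{g\in\mathcal B}b_g$. Setting $z'=z$, we conclude that the $Q_D$ determine the signed measure $E[\sum_{g\in\mathcal B}b_g;\,N\in dt]$ for every $z$.

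Let $\mathcal W=\{w_1,\dots,w_e\}$. By Eq. 6, this measure has density

$$\varrho(t;z)=\sum_{g\in\mathcal B}E_L\int\prod_{(i\to j)\in g}J_{ij}\prod_{m\in A\setminus g^\circ}p_m\;dv_{A\setminus\mathcal W},$$

where $w_a$ equals $t_a$ in its own factor and $z_a$ in the factors of its children. The factors of $\mathcal W$ are bounded and continuous in $t$. The product of the others is dominated by a constant times $\prod_{m\in A\setminus\mathcal W}p_m$, a probability density that does not involve $t$. Thus $\varrho(\cdot\,;z)$ is continuous, and the measure determines it at every point.

Finally, substitute $z_a=t_a$ for $1\le a<e$ and integrate over $t$. By Eq. 7, the result is $\sum_{g\in\mathcal B}\theta_g(x)$. □

*Proof of sufficiency.* Experiments determine each $Q_D$, so Lems. 2 and 3 give sufficiency in (a).

For (b), we use the reduction of Tian and Pearl [2002]. Fix a district $D$. Start with $C=V$, for which $Q_C$ is the observed density, and repeat two steps.

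- If some $m\in C\setminus D$ has no child in $C$, remove it, using $Q_{C\setminus m}=\int Q_C\,dv_m$.
- If $C$ is not bidirected-connected, pass to its component $C'\supseteq D$, using $Q_{C'}=\prod_{m\in C'}Q_{C_{\le m}}/Q_{C_{<m}}$.

In the second step, the functions of the initial segments of $C$ are obtained by integrating out last nodes. The product telescopes because these functions factor over the components of $C$. The process stops at $C=D$ or at a hedge. Without hedges, every $Q_D$ is thus identified. Integrating over $x$ gives the claims for $\Theta_c$. □

### 1.2 Necessity in Theorem 5

Use the coordinates $s_m=\tanh v_m$, and let $\nu$ be the uniform probability measure on $(-1,1)$. The *variables of node $m$* are its own variable $s_m$ and a separate formal input $s_{im}$ for each parent $i$. The *diagonal* is the substitution $s_{im}=s_i$ on all edges. A polynomial is *centered in $m$* if its $\nu$-integral in $s_m$ is zero. Let $\mathcal I_m$ denote Lebesgue integration in $s_m$ from $-1$, and let $\partial_{im}$ denote differentiation in $s_{im}$.

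Suppose $q_m$ is a polynomial in the variables of $m$, with $q_m-1$ centered in $m$ and $|q_m-1|\le1/2$ on the cube. Generate $s_m$ from the $\nu$-density $q_m$ by its quantile function. Then

$$p_m=\tfrac12(1-s_m^2)\,q_m,\qquad J_{im}=-\tfrac12(1-s_i^2)\,\mathcal I_m\partial_{im}q_m.$$

The polynomial $\mathcal I_m\partial_{im}q_m$ vanishes at $s_m=\pm1$, so $\partial_if_m=J_{im}/p_m$ is bounded. The tails of $p_m$ are exponential. Such mechanisms are therefore smooth, also when $q_m$ depends on finite-valued latents.

Substitute these expressions in Eq. 7. The factors $1-s_m^2$ telescope along the path, leaving

$$\theta_g(x)=(1-\tanh^2x)\;\mathcal L_g\Big(E_L\prod_{m\in A}q_m\Big), \tag{9}$$

where $\mathcal L_g$ is the linear functional

$$\mathcal L_g(R)=\int\Big[\prod_{(i\to j)\in g}(-\mathcal I_j\partial_{ij})R\Big]_{\rm diagonal}\frac{\prod_{m\in A}\nu(ds_m)}{1-s_Y^2}.$$

Data see only the diagonal, whereas $\mathcal L_g$ differentiates before restricting to it. We exploit this with a parity construction, similar to those of Shpitser and Pearl [2006] and Evans [2018].

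**Lemma 4.** *Let $C$ be bidirected-connected. For $m\in C$, let $q_m^0$ be a density as above with $|q_m^0-1|\le1/4$. Let $\Omega$ be a polynomial in the variables of the nodes of $C$, centered in every $m\in C$. For all small $\varepsilon>0$, there are densities $q_m$ as above, using finite-valued latents on bidirected edges within $C$, such that*

$$E_L\prod_{m\in S}q_m=\prod_{m\in S}q_m^0+\varepsilon\,\Omega\,1\{S=C\}\qquad\text{for all }S\subseteq C.$$

*Proof.* If $|C|=1$, add $\varepsilon\Omega$ to $q_m^0$. Otherwise expand $\Omega$ in monomials and center each in every own variable. This gives $\Omega=\sum_{\alpha=1}^B\prod_{m\in C}\xi_m^\alpha$, where $\xi_m^\alpha$ is centered in $m$ and involves only the variables of $m$.

On each edge of a bidirected spanning tree of $C$, place a uniform sign and a uniform label in $\{1,\dots,B\}$, all independent. If all tree edges at $m$ have the same label $\alpha$, let $q_m$ be $q_m^0$ plus $\eta\xi_m^\alpha$ times the product of their signs. Otherwise let $q_m=q_m^0$. For small $\eta$, these are valid densities.

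Expand the product over $S$. A term that perturbs a nonempty proper subset of $C$ contains some sign exactly once, so its mean is zero. The term that perturbs all of $C$ has mean $\eta^{|C|}B^{1-|C|}\Omega$. Choose $\eta$ so that this equals $\varepsilon\Omega$. □

We next build polynomials that select paths. Choose a successor $\sigma(m)\in ch(m)$ for each $m\in(A\cup\{X\})\setminus\{Y\}$. Let $R=\prod_{m\in A\cup\{X\}}R_m$, where

$$R_X=s_{X\sigma(X)},\qquad R_Y=2s_Y,\qquad R_m=3s_ms_{m\sigma(m)}\ \text{ otherwise}.$$

The $R_m$ involve disjoint sets of variables, and on the diagonal $R_m$ involves only $s_m$. For any $h\in\Pi$, the value $\mathcal L_h(R)$ is therefore a product of one factor per node.

- The factor of $Y$ is $1$, because $-\mathcal I_Y(2s_Y)=1-s_Y^2$.
- A node off $h$ contributes $\int3s^2\,d\nu=1$.
- An interior node $m$ of $h$ contributes $\int\frac32(1-s^2)\,d\nu=1$ if $h$ continues to $\sigma(m)$, and $0$ otherwise.
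- The factor of $X$ is $1$ if $h$ continues to $\sigma(X)$, and $0$ otherwise.

Thus $\mathcal L_h(R)$ is $1$ on the path that follows $\sigma$ and $0$ on every other path.

*Proof of necessity in (a).* Let $g,g'$ be a confounded pair with $c_g\ne c_{g'}$, leaving $i$ through $j$ and $k$ respectively. The paths stay together once they meet again, so $\sigma$ can be chosen to agree with both at every node other than $i$.

We may assume that $j$ shares a district with $k$ or with $i$. If it does not, then $i$ has a child $j^*$ in its own district. Consider the path that follows $g$ to $i$, moves to $j^*$, and then follows $\sigma$. Its weight differs from $c_g$ or from $c_{g'}$, and we use that pair instead, with $j^*$ in the role of $j$.

Let $D$ be the district of $j$. We replace the factor $R_i$ as follows.

*Case 1: $k\in D$.* Put $R_i=3s_i(s_{ij}-s_{ik})$, or $R_i=s_{Xj}-s_{Xk}$ if $i=X$. By the computation above, the factor of $i$ is $1$ for a path continuing to $j$, is $-1$ for one continuing to $k$, and is $0$ for other continuations.

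*Case 2: $k\notin D$ and $i\in D$.* Put

$$R_i=\tfrac{15}2(s_i-s_{ij})(1-3s_i^2)\,s_{ik},$$

which is centered in $i$. On the diagonal,

$$-\mathcal I_i\partial_{ij}R_i=\tfrac{15}2(s_i^2-s_i^4),\qquad-\mathcal I_i\partial_{ik}R_i=-\tfrac{15}8(1-s_i^2)^2.$$

The $\nu$-integrals are again $1$ and $-1$, and other continuations give $0$.

In both cases,

$$\sum_hc_h\mathcal L_h(R)=c_g-c_{g'}\ne0. \tag{10}$$

Every factor of $R$ that is not a monomial involves only variables of nodes in $D$. We can therefore regroup

$$R=\Omega\prod_{m\in A\setminus D}\xi_m, \tag{11}$$

where $\xi_m$ is $s_m$ times a monomial in the inputs of $m$. The polynomial $\Omega$ involves only variables of nodes in $D$, is centered in each node of $D$, and vanishes on the diagonal.

For small $\delta>0$, let $M$ be the model without latents that has $q_m^0=1+\delta\xi_m$ on $A\setminus D$ and $q_m^0=1$ elsewhere. Obtain $M'$ by applying Lem. 4 to $D$ and $\Omega$. If an intervention sets a node of $D$, the added term is absent from the density. Otherwise it vanishes on the diagonal. So $M$ and $M'$ agree on all experiments. By Eq. 9,

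$$\theta_c^{M'}(x)-\theta_c^{M}(x)=\varepsilon(1-\tanh^2x)\sum_hc_h\mathcal L_h\Big(\Omega\prod_{m\in A\setminus D}(1+\delta\xi_m)\Big). \tag{12}$$

After division by $\varepsilon$, this is a polynomial in $\delta$. By Eq. 10, its coefficient of degree $|A\setminus D|$ is $(1-\tanh^2x)(c_g-c_{g'})\ne0$. Hence the difference is nonzero for some arbitrarily small $\delta$. This coefficient remains nonzero after integration over $[x_0,x_1]$, so the same conclusion holds for $\Theta_c$. □

*Proof of necessity in (b).* The condition on pairs is necessary by (a). Suppose there is a hedge $C\supsetneq D$. Choose $g$ with $c_g\ne0$, let $\sigma$ follow $g$, and leave $R$ unmodified. Regroup it as in Eq. 11, and define $M$ and $M'$ as before. Now $\Omega$ is a monomial, still centered in each node of $D$. Eq. 12 holds with leading coefficient $(1-\tanh^2x)c_g$. Fix a small $\delta$ for which the target, $\theta_c(x)$ or $\Theta_c$, differs between $M$ and $M'$.

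We construct a model $M''$ with the observational distribution of $M'$ and the path effects of $M$. For each $m\in C\setminus D$, choose a child $m^+\in C$, and put

$$\Omega''=\Omega\prod_{m\in C\setminus D}\big(q_m^0-3s_m^2+3s_ms_{mm^+}\big).$$

The factor indexed by $m$ is centered in $m$, contains no other node's own variable, and equals $q_m^0$ on the diagonal. Hence $\Omega''$ is centered in every node of $C$, and it involves only their variables. Obtain $M''$ from $M$ by applying Lem. 4 to $C$ and $\Omega''$, using the same small $\varepsilon$ for $M'$ and $M''$.

Both $M'$ and $M''$ have observational density $(1+\varepsilon\Omega)\prod_{m\notin D}q_m^0$, evaluated on the diagonal. On the other hand, $C\not\subseteq A$, because $C$ is bidirected-connected and strictly contains a district. Lem. 4 then gives $E_L\prod_{m\in A}q_m=\prod_{m\in A}q_m^0$ in $M''$. By Eq. 9, $M''$ has the path effects of $M$, so its target differs from that of $M'$. This completes the proof of Thm. 5. □

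*Proof of Corollary 2.* The indicator of $g$ agrees on all confounded pairs exactly when $g$ belongs to none. If $g$ belongs to one, some edge $i\to j$ of $g$ has a child $k$ tied to $j$. Conversely, given such a $k$, follow $g$ to $i$, move to $k$, and continue towards $Y$, following $g$ from the first meeting. This path forms a confounded pair with $g$. Now apply Thm. 5(b). □

## 2 EXAMPLES

### 2.1 A RECANTING WITNESS

In the diagram of Sec. 1, let

$$Z=X+2\cos(\omega X+\Phi)+\epsilon_Z,\qquad W=Z+\epsilon_W,\qquad Y=\sin(W-Z)+\epsilon_Y.$$

Here $\Phi$ is uniform on $[0,2\pi]$, the variables $X,\epsilon_Z,\epsilon_W,\epsilon_Y$ are standard normal, and all five are independent. No observational or experimental distribution depends on $\omega$.

The mean $g_1$-specific effect of moving the dose from $0$ to $1$ is $E\sin(Z_1-Z_0+\epsilon_W)$. For $\omega=0$ it is $e^{-1/2}\sin1\approx0.51$. For $\omega=\pi$ it is $e^{-1/2}\sin1\cdot E\cos(4\cos\Phi)\approx-0.20$. Even its sign is undetermined.

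In contrast, $\beta_{XZ}=\beta_{ZW}=1$ and $\beta_{WY}=-\beta_{ZY}=\cos(w-z)$. Thm. 2 gives $\theta_{g_1}=e^{-1/2}$ and $\theta_{g_2}=-e^{-1/2}$ for every $\omega$.

### 2.2 IDENTIFICATION AFTER A CONFOUNDED FORK

Consider $X\to\{W_1,W_2\}\to Z\to\{W_3,W_4\}\to Y$, with $W_1\leftrightarrow W_2$ and $W_1\leftrightarrow W_3$. There is no hedge. The only tied children are $W_1$ and $W_2$, so the confounded pairs are the pairs of paths that differ only in that choice.

By Thm. 5, none of the four paths has an identifiable marginal effect. The total through $W_3$ is identifiable, however, and so is the total through $W_4$. This holds although $Z$ is a recanting witness for both groups and $W_3$ is confounded with an earlier mediator.

### 2.3 A VECTOR-VALUED WITNESS

In the diagram of Sec. 1, replace $Z$ by two coordinates $Z_1\leftrightarrow Z_2$, each a child of $X$ and a parent of $W$ and $Y$. The paths $X\to Z_1\to W\to Y$ and $X\to Z_2\to Y$ form a confounded pair. By Thm. 5, the marginal effect through $W$ is not identifiable even from experiments. The restriction of Thm. 2 to scalar nodes therefore cannot be removed.
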